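# LEAST EXACT PENALTY PARAMETERS FOR SAMPLED SECOND ORDER STOCHASTIC DOMINANCE CONSTRAINTS IN ELLIPTICAL MARKETS WITH WEIBULL-TYPE TAILS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Xu, Meskarian and Wang showed that second order dominance constraints with $N$ scenarios admit exact $L_1$ and $L_\infty$ penalties once a reformulation satisfies the Slater condition. We determine how large the penalty parameter has to be in sampled portfolio selection. We assume that returns are elliptical with Weibull-type tails (for instance normal), that the benchmark is an inefficient portfolio, and that the true solution lies in the relative interior of a decision set of fixed dimension $n$. Both least exact parameters then have order $N/b_N$ in probability, where $b_N$ is the typical size of the largest standardized loss. After normalization they converge in distribution to positive random variables whose law depends only on $n$. Hence no fixed parameter remains exact, and the known estimate, with a suitable Slater point, has the optimal order in $N$. It does not have the optimal order in $n$: we show that the limiting variables decay like $1/n$ and identify their rescaled limits.

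**Key words.** exact penalization, second order dominance, sample average approximation, Slater constraint qualification, extreme values

**AMS subject classifications.** 90C15, 90C31, 60G70

## 1. Introduction.

Dentcheva and Ruszczyński [6, 7] proposed to control risk by requiring an outcome $G(x,\xi)$ to dominate a benchmark $Y(\xi)$ in second order. Given an independent sample $\xi^1,\dots,\xi^N$ and $Y_j:=Y(\xi^j)$, maximizing the expected outcome leads to

$$
\begin{array}{ll}
\max\limits_{x\in\mathcal X} & \bar G(x):=\frac1N\sum_{i=1}^N G(x,\xi^i)\\
\text{s.t.} & R_j(x):=\frac1N\sum_{i=1}^N\big[(Y_j-G(x,\xi^i))_+-(Y_j-Y_i)_+\big]\le0,\quad j=1,\dots,N.
\end{array}\tag{1.1}
$$

Sun, Xu, Meskarian and Wang [16] solve such problems by maximizing $\bar G-\rho P_p$ over $\mathcal X$, where

$$P_1(x):=\sum_j (R_j(x))_+,\qquad P_\infty(x):=\max_j (R_j(x))_+ .$$

Let $\vartheta_N$ be the optimal value of (1.1). For $p\in\{1,\infty\}$, the *least exact parameter* is

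$$\rho_{p,N}:=\inf\{\rho\ge0:\ \bar G(x)-\rho P_p(x)\le\vartheta_N\ \text{ for all }x\in\mathcal X\}.$$

For larger $\rho$, the penalized problem has the same solutions as (1.1). For smaller $\rho$, all its solutions are infeasible.

Liu and Xu [13] established exact penalization for a relaxed problem, in which the thresholds range over an interval and the Slater constraint qualification (SCQ) holds. For programs with finitely many expectation constraints, Cui, Liu and Pang [5] give conditions under which one parameter serves all large samples. The relaxation was removed in [16] by means of an equivalent system that can satisfy the SCQ. Robinson's error bound [14] then yields

$$\rho_{p,N}\le \kappa D/\delta. \tag{1.2}$$

Here $\kappa$ is a Lipschitz modulus of the objective, $D$ is the diameter of the feasible set and $\delta$ is the margin at a Slater point; see [16, Lemma 3.1 and Theorems 3.1–3.2]. The margin depends on the sample. We know of no earlier result that says how $\rho_{p,N}$ itself behaves, or how much is lost in (1.2).

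We answer both questions for linear portfolio problems under Assumption 3.1. It requires elliptical returns with Weibull-type tails, an inefficient benchmark portfolio, and a true solution in the relative interior of $\mathcal X$. Let $n=\dim\mathcal X$, let $\alpha$ be the slope of the efficient frontier at the true solution, and let $-b_N$ be the $1/(N+1)$-quantile of a standardized return. The results are as follows.

- For fixed $n$ and $N\to\infty$,
$$\frac{b_N}{\alpha N}\,(\rho_{\infty,N},\rho_{1,N})\Rightarrow(\Theta_{\infty,n},\Theta_{1,n}),\qquad 0<2\Theta_{1,n}\le\Theta_{\infty,n}\le1 .$$
The limit is random and its law depends only on $n$ (Theorem 4.1). For normal returns both parameters have order $N/\sqrt{\log N}$, although the sufficient condition for the SCQ in [16] holds with probability tending to one. Summing the $N$ residuals saves only a factor that is bounded in probability.

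- As $n\to\infty$ in the limiting law,
$$n\,\Theta_{\infty,n}\Rightarrow\max_{k\ge1}\frac1k\sum_{i\le k}\log\frac{\Gamma_i'}{\Gamma_i},$$
where $\Gamma,\Gamma'$ are the arrival times of two independent unit Poisson processes. A similar formula holds for $n\Theta_{1,n}$ (Theorem 5.1).

- With a suitable Slater point, (1.2) has the right order in $N$. With any Slater point, it overshoots by a factor of order at least $n$, when $N\to\infty$ first and the correlation between benchmark and true solution is held fixed (Corollary 6.1).

Several ingredients are classical. The description of dominance by tail sums is used, for example, in [9]. The local behavior of spherical extremes goes back to Eddy and Gale [8] and Berman [1], and the Poisson shift identity of section 4.1 to Brown and Resnick [3]. Knight [11] and Chernozhukov [4] obtained Poisson limits of linear programs in regression. Section 5 uses the known link between projection onto a permutahedron and isotonic regression; see [12].

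Section 2 expresses the parameters through multipliers, and section 3 studies the extreme scenarios. Sections 4 and 5 prove the two limit theorems. Section 6 compares them with (1.2).

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1_I$ for the indicator sequence of an index set $I$, $\mathbf 1$ for the sequence of ones, and $\Rightarrow$ for convergence in distribution. Finite vectors are extended by zeros. "With high probability" means with probability tending to one. Positive constants $c,C$ may change from line to line.

## 2. Exact penalization and multipliers.

In this section the sample is fixed, $\mathcal X$ is compact and convex, and $G$ is linear in $x$. The scenarios are labeled so that $Y_1<\dots<Y_N$. Let $T_k(x)$ be the sum of the $k$ smallest numbers $G(x,\xi^i)$, and define the convex functions

$$g_k(x):=Y_1+\dots+Y_k-T_k(x),\qquad g_0:=0 .$$

Since $\sum_i(\eta-G(x,\xi^i))_+=\max_{0\le k\le N}(k\eta-T_k(x))$, we have

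$$NR_j(x)=\max_{0\le k\le N}\big(g_k(x)-\gamma_{jk}\big),\qquad \gamma_{jk}:=\sum_i(Y_j-Y_i)_+-\sum_{i\le k}(Y_j-Y_i).\tag{2.1}$$

Here $\gamma_{jk}\ge0$, with equality exactly when $k\in\{j-1,j\}$. In particular $NP_\infty=\max_k(g_k)_+$.

The reformulation in [16, (2.6)–(2.7)] omits $k=0$ from (2.1). Its SCQ therefore says that, for some $x_0\in\mathcal X$,

$$\delta:=-\frac1N\max_{1\le k\le N}g_k(x_0)>0 .\tag{2.2}$$

Consider the value function

$$\vartheta_N(t):=\sup\{\bar G(x):\ x\in\mathcal X,\ g_k(x)\le Nt_k,\ k=1,\dots,N\}.$$

It is concave and nondecreasing, and $\vartheta_N(0)=\vartheta_N$. Under (2.2) it is finite near $0$. Its superdifferential $\mathcal M_N$ at $0$ is then a nonempty compact subset of $\mathbb R^N_+$, and its derivative in direction $t$ is $\min_{\nu\in\mathcal M_N}\nu^Tt$ [15, Theorem 23.4].

For a nonnegative summable sequence $\nu$, put

$$\Lambda(\nu):=\sup_I\frac{\nu^T\mathbf 1_I}{|I|+1},$$

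where $I$ ranges over finite intervals of positive integers.

**LEMMA 2.1.** *Assume (2.2). Then*

*(i) $\rho_{\infty,N}=\min_{\nu\in\mathcal M_N}\|\nu\|_1$;*

*(ii) for every interval $I\subseteq\{1,\dots,N\}$,*
$$\min_{\nu\in\mathcal M_N}\frac{\nu^T\mathbf 1_I}{|I|+1}\le\rho_{1,N}\le\min_{\nu\in\mathcal M_N}\big(\Lambda(\nu)+\nu_N\big).$$

*Proof.* For $\nu\in\mathcal M_N$ and $x\in\mathcal X$,

$$\bar G(x)\le\vartheta_N(g(x)/N)\le\vartheta_N+\frac1N\sum_k\nu_k(g_k(x))_+ .\tag{2.3}$$

Part (i). Inequality (2.3) gives $\rho_{\infty,N}\le\|\nu\|_1$. Conversely, for $s>0$ a maximizer in $\vartheta_N(s\mathbf 1)$ has $P_\infty\le s$. Hence $\vartheta_N(s\mathbf 1)-\vartheta_N\le s\rho_{\infty,N}$. Divide by $s$ and let $s\downarrow0$.

Part (ii). For $s>0$, split $\{k<N:g_k(x)>s\}$ into maximal intervals. If $\{k,\dots,l\}$ is one of them, then $NR_j(x)>s$ for $j=k,\dots,l+1$. These enlarged intervals are disjoint, so

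$$\sum_{k<N:\ g_k(x)>s}\nu_k\le\Lambda(\nu)\,\#\{j:NR_j(x)>s\}.$$

Integrate over $s$ and use $(g_N)_+\le NP_1$ and (2.3). This gives the upper bound.

Now let $Ns$ be smaller than every positive $\gamma_{jk}$. By (2.1), a maximizer in $\vartheta_N(s\mathbf 1_I)$ has $P_1\le s(|I|+1)$. The lower bound follows as in Part (i). □

## 3. The market and its extreme scenarios.

An elliptical return vector is an affine image of a spherically symmetric vector $\xi\in\mathbb R^q$, $q\ge2$. A linear change of the decision variables does not affect $\rho_{p,N}$, and neither does a common rescaling of $G$ and $Y$. We may therefore write

$$G(x,\xi)=x^T(\mu+\xi),\qquad Y(\xi)=G(z,\xi),\qquad \|z\|=1 .$$

**ASSUMPTION 3.1.**

*(a) $\xi$ has density $\exp(-h(\|\xi\|))$, where $h:[0,\infty)\to\mathbb R$ is continuous. For large arguments $h$ is continuously differentiable, and $h'$ is positive and regularly varying with index $\beta-1$ for some $\beta>0$.*

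*(b) $\mathcal X$ is a compact convex set of dimension $n\ge1$ containing $z$. The problem $\max\{\mu^Tx:x\in\mathcal X,\ \|x\|\le1\}$ has a solution $x^*$ in the relative interior of $\mathcal X$, and $\Delta:=\mu^T(x^*-z)>0$.*

This assumption is in force from now on. Condition (a) covers the normal, exponential power and symmetric hyperbolic laws. Condition (b) allows a budget equation. Under the true distribution, dominance amounts to $\|x\|\le1$ and $\mu^Tx\ge\mu^Tz$, so $x^*$ solves the true problem.

Let $\mathcal L$ be the subspace parallel to $\mathcal X$. The point $(x^*+z)/2$ has norm less than one, and $\mu^Tx$ is not constant on $\mathcal X$. The optimality conditions thus give $\|x^*\|=1$ and a number $\alpha>0$ with

$$\mu^Tu=\alpha\,(x^*)^Tu\qquad\text{for all }u\in\mathcal L.\tag{3.1}$$

This $\alpha$ is the slope of the efficient frontier at $x^*$.

Write $\xi=(U,W)\in\mathbb R\times\mathbb R^{q-1}$ in any orthonormal basis, and let $Q$ be the quantile function of $U$. Put

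$$p_i:=\frac i{N+1},\qquad b_N:=-Q(p_1),\qquad a_N:=\frac1{h'(b_N)},\qquad \epsilon_N:=\frac{a_N}{b_N}.$$

Then $b_N\to\infty$ and $\epsilon_N\to0$.

We use Potter's bounds [2, Theorem 1.5.6]. In particular, if $A$ is positive and continuous on $(0,3/4]$ and slowly varying at $0$, then $A(p)/A(p')\le C_\eta\max(p/p',p'/p)^\eta$ on this interval for every $\eta>0$.

**LEMMA 3.1.** *(i) For each $u_0$, $N$ times the density of*
$$\big((U+b_N)/a_N,\ W/\sqrt{a_Nb_N}\big)$$
*converges in $L^1(\{u\le u_0\})$ to $e^u\varphi(w)$, where $\varphi$ is the standard normal density on $\mathbb R^{q-1}$.*

*(ii) The functions $A(p):=pQ'(p)$ and $B(p):=1+|Q(p)|$ are positive, continuous and slowly varying at $0$. Moreover $A(p)\sim1/h'(-Q(p))$ as $p\to0$.*

*Proof.* For large $b$, let $a=1/h'(b)$ and $\epsilon=a/b$. The density of $((U+b)/a,W/\sqrt{ab})$ is

$$a(ab)^{(q-1)/2}\exp\big(-h(b\sqrt{1+2\epsilon\theta})\big),\qquad\theta=-u+\tfrac12\|w\|^2+\tfrac12\epsilon u^2 .$$

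By regular variation, $h(b\sqrt{1+2\epsilon\theta})-h(b)-\theta\to0$ uniformly for bounded $\theta$.

Let $\beta'=\min(\beta/2,1)$. Potter's bounds give $h'(s)\ge\frac12h'(b)(s/b)^{\beta'-1}$ for $s\ge b$. For $\theta\ge0$ and $\epsilon\le1$, integration and concavity then give

$$h(b\sqrt{1+2\epsilon\theta})-h(b)\ge\frac{(1+2\epsilon\theta)^{\beta'/2}-1}{2\beta'\epsilon}\ge\frac{(1+2\theta)^{\beta'/2}-1}{2\beta'} .$$

Since $\theta\ge-u+\|w\|^2/2$, dominated convergence applies on $\{u\le u_0\}$ and on the slice $\{u=0\}$. With $f$ denoting the density of $U$, we obtain

$$P(U\le-b)\sim af(-b)\sim a(2\pi ab)^{(q-1)/2}e^{-h(b)} .\tag{3.2}$$

This proves (i) and the equivalent for $A$.

The density $f$ is positive and continuous, because $h$ is continuous and grows at least like a power. The function $B$ is slowly varying because $pQ'(p)/Q(p)\to0$. Finally, $A$ is slowly varying because it is equivalent to a regularly varying function of $|Q|$. □

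In particular $\epsilon_N$ is slowly varying in $N$, so $N\epsilon_N\to\infty$. Define

$$c_k:=-\frac1k\sum_{i\le k}Q(p_i),\qquad\text{so that}\quad b_N=c_1\ge\dots\ge c_N=0 .$$

**LEMMA 3.2.** *We have $k(1+c_k)\ge c\,b_N\sqrt k$ for all $k\le N$. For every bounded deterministic sequence $x_N$, uniformly in $k\le N$,*

$$-\frac{g_k(x_N)}k=\mu^T(x_N-z)-(\|x_N\|-1)c_k+O_P(1)\,\epsilon_Nk^{-1/4}(1+c_k).\tag{3.3}$$

*Proof.* If $p_k\le1/2$, then $1+c_k\ge B(p_k)\ge c\,b_Nk^{-1/2}$. For the other $k$, use $b_N=O(\sqrt N)$. This proves the first claim.

Every unit projection of $\xi$ has the law of $U$. For (3.3) it therefore suffices to bound $\frac1k\sum_{i\le k}|U_{(i)}-Q(p_i)|$ for the order statistics of a single sample.

These may be represented as $U_{(i)}=Q(\hat p_i)$, where $\hat p_i=\Gamma_i/\Gamma_{N+1}$ and the $\Gamma_i$ are unit Poisson arrival times. By the law of the iterated logarithm, $\max_i i^{1/3}|\log(\hat p_i/p_i)|=O_P(1)$. Work on the event that this maximum is at most a given constant. For large $N$ and $p_i\le1/2$ we have $\hat p_i\le3/4$. Potter's bounds for $A$ and $A/B$ give

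$$|U_{(i)}-Q(p_i)|\le Ci^{-1/3}A(p_i)\le C\epsilon_Ni^{-1/4}B(p_i).\tag{3.4}$$

If $i\le k$ and $p_k\le1/2$, then $B(p_i)\le C(k/i)^{1/4}(1+c_k)$. Averaging (3.4) over $i\le k$ gives the required bound.

If $p_k>1/2$, use $B(p_i)\le C(N/i)^{1/4}$ in (3.4), and treat the upper half of the sample by symmetry. The sum of all $N$ errors is $O_P(\epsilon_NN^{3/4})$, which suffices. □

Take $x_0=(x^*+z)/2$ in (3.3). Since $\|x_0\|<1$ and $\mu^T(x_0-z)>0$, with high probability

$$-g_k(x_0)\ge ck(1+c_k)\ge c'b_N\qquad\text{for all }k\le N.\tag{3.5}$$

Thus the SCQ (2.2) holds with high probability.

If $\beta>1$, more is true. Then $A(p)\to0$, and (3.4) gives $\max_i|U_{(i)}-Q(p_i)|=o_P(1)$. The ordered outcomes of $x^*$ exceed those of the benchmark by $\Delta+o_P(1)$ uniformly. Hence the first order dominance hypothesis of [16, Theorem 2.1(iii)] also holds with high probability.

## 4. The limit law.

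### 4.1. A limiting problem.

Let $d=n-1$. Let $\Gamma_i,\Gamma_i'$ be the arrival times of two unit Poisson processes, and let $Z_i$ be standard normal vectors in $\mathbb R^d$. The two processes and the vectors are independent. Put

$$X_i:=\log\Gamma_i,\qquad X_i':=\log\Gamma'_i,\qquad X_i(v):=X_i+v^TZ_i .$$

Almost surely $X_i\sim\log i$ and $\|Z_i\|=o(\log i)$. The sum $S_k(v)$ of the $k$ smallest $X_i(v)$ is therefore a finite concave function of $v$. Define

$$S_k':=\sum_{i\le k}X_i',\qquad D_k(v):=\frac{S_k(v)-S_k'}k,\qquad C_k:=\sum_{i\le k}(X_i'-X_i),$$

and, for a bounded sequence $t$,

$$V(t):=\sup_{v\in\mathbb R^d}\ \inf_{k\ge1}\Big(D_k(v)+\frac{t_k}k\Big).\tag{4.1}$$

**LEMMA 4.1.** *Almost surely the following hold.*

*(i) $D_k(v)\to-\|v\|^2/2$ locally uniformly, and $\sup_kC_k=\infty$.*

*(ii) $V$ is finite, nonpositive and concave, and the supremum in (4.1) is attained.*

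*(iii) The partial derivatives $\lambda_k:=\partial V(0)/\partial t_k$ exist. They satisfy $\lambda_k\ge0$, $\sum_kk\lambda_k\le1$, $\lambda\ne0$, and*
$$V(t)\le V(0)+\lambda^Tt\qquad\text{for all bounded }t.\tag{4.2}$$

*Proof.* Part (i). The $X_i$ form a Poisson process with intensity $e^u\,du$. For fixed $v$, the $X_i(v)$ form one with intensity $e^{u+\|v\|^2/2}du$. They are thus distributed as the points $X_i-\|v\|^2/2$. Since $X_i-\log i\to0$, the first claim holds for all rational $v$. Concavity makes the convergence locally uniform [15, Theorem 10.8].

Let $E_j,E_j'$ be the interarrival times. Expanding the logarithms and using the law of the iterated logarithm, we get

$$C_k=\sum_{j\le k}(E_j'-E_j)\sum_{i=j}^k\frac1i+O(\log^2k)\quad\text{a.s.}$$

The weights are $O(\log k)$ and their squares sum to $(2+o(1))k$. Hence $C_k/\sqrt k$ has a nondegenerate normal limit, and $P(\sup_kC_k=\infty)>0$. This event is invariant under finite permutations of the pairs $(E_j,E_j')$. By the Hewitt–Savage law it has probability one.

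Part (ii). By Part (i), the infimum in (4.1) is finite and at most $-\|v\|^2/2$. It is also jointly concave in $(v,t)$. The claims follow. We note for later use that

$$|V(t)-V(t')|\le\sup_k|t_k-t_k'|/k .\tag{4.3}$$

Part (iii). Changing $t_k$ has the same effect as changing $-S_k'$. Given $(X'_l)_{l\ge k+2}$, the vector $(S_1',\dots,S_{k+1}')$ has a density. So $S_k'$ has a conditional density given all the other $S_l'$ and all $(X_i,Z_i)$. A concave function of one variable has at most countably many kinks. Hence $\lambda_k$ exists almost surely, and it is nonnegative by monotonicity.

Restricted to finitely many coordinates, $V$ is then differentiable at $0$ [15, Theorem 25.2]. Together with (4.3), this gives $\sum_kk\lambda_k\le1$ and, by truncation, (4.2).

For $t=0$, the infimum in (4.1) is negative at every $v\ne0$. It is negative at $v=0$ as well, because $D_k(0)=-C_k/k$. Thus $V(0)<0$. On the other hand,

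$$0\ge V(s\mathbf 1)\ge\inf_k\big(D_k(0)+s/k\big)\to0\qquad(s\to\infty).$$

By (4.2), $\lambda\neq0$. □

We can now define the limiting variables:

$$\Theta_{\infty,n}:=\|\lambda\|_1,\qquad\Theta_{1,n}:=\Lambda(\lambda).$$

### 4.2. Convergence of the parameters.

Identify $\mathbb R^d$ with $\mathcal L_0:=\{u\in\mathcal L:u\perp x^*\}$. Choose $e\in\mathcal L$ with $e\perp\mathcal L_0$ and $e^Tx^*=1$. Let

$$J_N(x):=(\|x\|-1)b_N-\mu^T(x-z).$$

We have $J_N(x^*)=-\Delta<0$, while $J_N(x^*+se)\to\infty$ for each $s>0$. Hence there are points $x_N=x^*+s_Ne$ with $s_N\to0$ and $J_N(x_N)=0$. Parametrize the affine hull of $\mathcal X$ by

$$x_N(y,v):=x_N+\epsilon_Ny\,e+\sqrt{\epsilon_N}\,v,\qquad(y,v)\in\mathbb R\times\mathbb R^d .$$

For fixed $(y,v)$, expanding the norm and using (3.1) gives

$$J_N(x_N(y,v))=a_N\big(y+\|v\|^2/2+o(1)\big).\tag{4.4}$$

Let $\bar\xi$ be the sample mean. The rescaled objective is the linear function

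$$\frac{\bar G(x_N(y,v))-\bar G(x_N)}{\alpha\epsilon_N}=\Big(1+\frac{e^T\bar\xi}\alpha\Big)y+\frac{v^T\bar\xi}{\alpha\sqrt{\epsilon_N}} .\tag{4.5}$$

It converges in probability to the function $y$, since $N\epsilon_N\to\infty$. Let $V_N(t)$ be its supremum subject to $x_N(y,v)\in\mathcal X$ and $g_k(x_N(y,v))\le a_Nt_k$ for $k\le N$.

**LEMMA 4.2.** *The samples and the limiting problem can be realized on one probability space so that $V_N(t)\to V(t)$ in probability for every bounded deterministic sequence $t$.*

*Proof.* Step 1: coupling. Let $\hat x_N=x_N/\|x_N\|$. Choose an orthonormal basis that starts with $\hat x_N$ and continues with a fixed basis of $\mathcal L_0$. Let $(X_i^N,Z_i^N)$ be the rescaled coordinates of $\xi^i$ as in Lemma 3.1(i), and let $X_i'^N=(z^T\xi^i+b_N)/a_N$.

Fix $u_0$. If both $X_i^N\le u_0$ and $X_i'^N\le u_0$, then $(\hat x_N+z)^T\xi^i\le-2(b_N-a_Nu_0)$. Since $\|\hat x_N+z\|\to\|x^*+z\|<2$ and $b_N/a_N\to\infty$, this has probability $o(1/N)$ by Lemma 3.1(i).

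The numbers of scenarios of the two kinds therefore converge to independent Poisson variables. Given these numbers, the positions converge in total variation, again by Lemma 3.1(i). This convergence persists if $u_0=u_0(N)$ tends to infinity slowly enough. We can thus arrange that, with high probability,

- the points $(X_i^N,Z_i^N)$ with $X_i^N\le u_0(N)$ coincide with the corresponding points $(X_i,Z_i)$;
- the points $X_i'^N\le u_0(N)$ coincide with the corresponding $X_i'$.

Here each $Z_i$ is extended to $\mathbb R^{q-1}$ by independent normal coordinates.

Step 2: fixed $k$. We claim that, for fixed $(y,v)$,

$$\frac{g_k(x_N(y,v))}{ka_N}\to y-D_k(v)\quad\text{in probability}.\tag{4.6}$$

In the chosen basis, $x:=x_N(y,v)=(\sigma_N,\sqrt{\epsilon_N}v_N)$, where $\sigma_N=\|x_N\|+\epsilon_N(y+o(1))$ and $v_N\to(v,0)$. Since $J_N(x_N)=0$,

$$
\begin{aligned}
G(x,\xi^i)&=\mu^Tz-b_N+a_N\big(\sigma_NX_i^N+v_N^TZ_i^N-y+o(1)\big),\\
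Y(\xi^i)&=\mu^Tz-b_N+a_NX_i'^N,
\end{aligned}
$$

where $o(1)$ does not depend on $i$.

It remains to exclude the scenarios with $X_i^N>u_0(N)$. Fix $s\in\mathbb R$. The inequality $\sigma_NX_i^N+v_N^TZ_i^N\le s$ is equivalent to

$$x^T\xi^i/\|x\|\le-b_N+a_N\big(s+\|v\|^2/2+o(1)\big).$$

By spherical symmetry, the expected number of such scenarios tends to $e^{s+\|v\|^2/2}$. This equals the entire limiting intensity of the half-space $\{u+(v,0)^Tw\le s\}$. By Lemma 3.1(i), the expected number of them with $X_i^N>u_0(N)$ must tend to zero. Since $s$ is arbitrary, (4.6) follows.

Step 3: large $k$. Suppose that $3\eta:=-y-\|v\|^2/2>0$, and again put $x=x_N(y,v)$. Consider the affine function

$$s\mapsto\mu^T(x-z)-(\|x\|-1)s .$$

Its value at $0$ tends to $\Delta$. By (4.4), its value at $b_N$ is $a_N(3\eta+o(1))$. For large $N$ it is thus at least $2\eta\epsilon_N(1+s)$ at both ends of $[0,b_N]$, and hence throughout. By Lemma 3.2,

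$$-g_k(x)\ge\eta\epsilon_Nk(1+c_k)\ge c\,\eta\, a_N\sqrt k\qquad\text{for all }K<k\le N,\tag{4.7}$$

except on an event whose probability tends to zero as $N\to\infty$ and then $K\to\infty$.

Step 4: lower bound on $V_N(t)$. Fix a rational pair $(y,v)$. The event $y<\inf_k(D_k(v)+t_k/k)$ can occur only if $y<-\|v\|^2/2$. On this event, (4.6) and (4.7) show that $x_N(y,v)$ is feasible for $V_N(t)$, except with probability $o(1)$. It lies in $\mathcal X$ for large $N$ because it tends to $x^*$.

Almost surely, $V(t)$ is the supremum of $y$ over the rational pairs for which this event occurs. Hence $V_N(t)\ge V(t)-o_P(1)$.

Step 5: upper bound on $V_N(t)$. By passing to subsequences and using convexity, we may assume that (4.5) and all the limits (4.6) converge almost surely and locally uniformly.

Let $y_0=\inf_k(D_k(0)+t_k/k)-1$. The set

$$\mathcal S:=\{(y,v):\ y_0\le y\le D_k(v)+t_k/k\ \text{ for all }k\}$$

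is bounded by Lemma 4.1(i). Choose a closed ball $\mathcal B$ with $\mathcal S$ in its interior.

Suppose that $V_N(t)\ge V(t)+\eta$ along a subsequence, with $\eta>0$. For each such $N$ take a maximizer. If it is outside $\mathcal B$, replace it by the point where the segment joining it to $(y_0,0)$ crosses the boundary of $\mathcal B$.

For each fixed $k$, the point $(y_0,0)$ eventually satisfies the $k$th constraint. Its objective value tends to $y_0$. By convexity, every cluster point of the modified maximizers lies in $\mathcal S$. So no replacement occurs for large $N$. A cluster point then has $y\ge V(t)+\eta$, which contradicts (4.1). □

**THEOREM 4.1.** *Let Assumption 3.1 hold and let the scenarios be sampled independently. Then*

*(i) as $N\to\infty$,*
$$\frac{b_N}{\alpha N}(\rho_{\infty,N},\rho_{1,N})\Rightarrow(\Theta_{\infty,n},\Theta_{1,n}),$$
*and $0<2\Theta_{1,n}\le\Theta_{\infty,n}\le1$ almost surely;*

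*(ii) both $0$ and $1$ belong to the support of the law of $\Theta_{\infty,n}$.*

*Proof.* Part (i). The $Y_j$ are almost surely distinct, so by (3.5) Lemma 2.1 applies with high probability. For $\nu\in\mathcal M_N$, the vector $\hat\nu:=b_N\nu/(\alpha N)$ is a supergradient of $V_N$ at $0$. Thus

$$V_N(t)-V_N(0)\le\hat\nu^Tt\le V_N(0)-V_N(-t).$$

Take $t=s\mathbf 1_{\{k\}}$, apply Lemma 4.2 and let $s\downarrow0$. This gives $\hat\nu_k\to\lambda_k$ in probability, uniformly over $\mathcal M_N$. Taking $t=\mathbf 1_{\{k>K\}}$ and using (4.3) gives $\sum_{k>K}\hat\nu_k\le1/K+o_P(1)$. Therefore

$$\sup_{\nu\in\mathcal M_N}\|\hat\nu-\lambda\|_1\to0\quad\text{in probability}.$$

In particular $\hat\nu_N\to0$. Since $\Lambda$ is Lipschitz for $\|\cdot\|_1$, Lemma 2.1 yields the convergence. The inequalities follow from Lemma 4.1(iii).

Part (ii). We use two modifications of the data in (4.1). The law of each is absolutely continuous with respect to the original law.

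First replace $X_1'$ by $X_1'-s$, where $s>0$. The new value function is $V(t+s\mathbf 1)$. By (4.2), the new value of $\|\lambda\|_1$ is at most $|V(0)|/s$. This tends to $0$ as $s\to\infty$.

Next replace $(X_1,Z_1)$ by $(X_1-s,Z_1/s)$, and call the new value function $\tilde V$. As $s\to\infty$,

$$\tilde V(0)\le\sup_v\min\Big\{X_1-X_1'-s+\frac{\|v\|\|Z_1\|}s,\ -\frac{\|v\|^2}2\Big\}\le X_1-X_1'-s+o(1).$$

Taking $v=0$ gives $\tilde V(\mathbf 1)\ge X_1-X_1'-s+1$ for large $s$. By (4.2), the new value of $\|\lambda\|_1$ tends to $1$. □

Theorem 4.1 shows that any parameter sequence of order $o(N/b_N)$ produces only infeasible solutions with high probability. The same is true for every $L_p$-norm of the violations, since these norms are at most the $L_1$-norm. The reason is that almost all of the multiplier mass sits on tail sums of boundedly many scenarios. Each of these scenarios has weight $1/N$ and a loss of order $b_N$.

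## 5. Many assets.

We now let $d\to\infty$ in (4.1), keeping the same $\Gamma$ and $\Gamma'$. Let $m_1\ge m_2\ge\cdots$ be the successive increments of the least concave majorant of $(C_k)_{k\ge0}$, where $C_0=0$. Since $C_k=o(k)$ and $\sup_kC_k=\infty$, they are positive and tend to zero. Moreover $m_1=\max_kC_k/k$.

In this section, $\tilde O(a)$ denotes a quantity bounded in absolute value by $a\log^C(dk)$. The bound holds with high probability as $d\to\infty$, simultaneously for all the indicated $k$ and $v$. Put

$$r:=d^{-1/2}\log^2d,\qquad \mathcal E_k:=d^{-1/4}\sqrt k+kd^{-2}.$$

For large $d$ and all $k$,

$$\tilde O(\mathcal E_k)\le d^{-1/5}\sqrt{\min(k,d^3)}+kd^{-3/2}.\tag{5.1}$$

**LEMMA 5.1.** *For $k\ge d^{3/2}$ and $\|v\|\le r$,*

$$\sum_i(\log k-X_i(v))_+=\sum_{i\le k}(\log k-X_i(v))+\frac{k\|v\|^2}2+\tilde O(\mathcal E_k).$$

*Proof.* Let $\Phi_k(v)=\sum_if(X_i,v^TZ_i)$, where

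$$f(u,s):=(\log k-u-s)_+-(\log k-u-s)\,1_{\{u\le\log k\}} .$$

Campbell's formula gives

$$\mathbb E\Phi_k(v)=k(e^{\|v\|^2/2}-1)=k\|v\|^2/2+O(kr^4).$$

We have $0\le f(u,s)\le|s|1_{\{|u-\log k|\le|s|\}}$. For integers $l\ge2$, the integral of $f^l$ against the Poisson intensity is therefore at most

$$2k\,\mathbb E\big[|v^TZ_1|^{l+1}e^{|v^TZ_1|}\big]\le k\,l!\,(Cr)^{l+1}.$$

These integrals are the cumulants of $\Phi_k(v)$. Bernstein's inequality gives, for $\tau>0$,

$$P\big(|\Phi_k(v)-\mathbb E\Phi_k(v)|>C(\sqrt{kr^3\tau}+r\tau)\big)\le2e^{-\tau}.\tag{5.2}$$

On the ball $\|v\|\le r$, the Lipschitz modulus of $\Phi_k$ is at most $\sum_i\|Z_i\|1_{\{X_i\le\log k+r\|Z_i\|\}}$. This sum has mean at most $k\sqrt d\,e^{r\sqrt d+r^2}$. For large $d$, it exceeds $\exp(3\log^2(dk))$ with probability at most $(dk)^{-2}$.

The ball has a net of mesh $\exp(-3\log^2(dk))$ with at most $\exp(4d\log^2(dk))$ points. Apply (5.2) on this net with $\tau=5d\log^2(dk)$, and sum the failure probabilities over $k$. We obtain

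$$\Phi_k(v)=k\|v\|^2/2+\tilde O\big(d^{-1/4}\sqrt k+\sqrt d+kd^{-2}\big).$$

It remains to replace the index set $\{i:X_i\le\log k\}$ by $\{i\le k\}$. By the law of the iterated logarithm, these sets differ in $\tilde O(\sqrt k)$ indices, and for those indices $X_i-\log k=\tilde O(k^{-1/2})$. Conditioning on $\Gamma$ and using a Gaussian tail bound, the sum of the corresponding $Z_i$ has norm $\tilde O(d^{1/2}k^{1/4})$. The replacement thus costs $\tilde O(k^{1/4})$.

Both $\sqrt d$ and $k^{1/4}$ are at most $\mathcal E_k$ when $k\ge d^{3/2}$. □

**THEOREM 5.1.** *As $d\to\infty$, we have $d\sum_{k\ge K}\lambda_k\to m_K$ in probability for every $K\ge1$. Consequently, as $n\to\infty$,*

$$n\,(\Theta_{\infty,n},\Theta_{1,n})\Rightarrow\Big(m_1,\ \sup_{k<l}\frac{m_k-m_l}{l-k+1}\Big).$$

*Both limits are almost surely positive and finite.*

*Proof.* Fix $K$ and $s\in\mathbb R$, and let $t=s\mathbf 1_{\{k\ge K\}}$. Let $X''$ be the sequence $X'$ with $X_K'$ replaced by $X_K'-s$, so that $C_k-t_k=\sum_{i\le k}(X_i''-X_i)$. We work on the event that $X''$ is increasing. Its probability tends to one as $s\to0$.

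Step 1: auxiliary weights. Let $m_i^t$ be the increments of the least concave majorant of $(C_k-t_k)_{k\ge0}$, with $t_0=0$. Then $|m_i^t-m_i|\le2|s|$ and $\sum_im_i^t=\infty$.

By the law of the iterated logarithm, $C_k-t_k\le\Xi\sqrt{k\log(1+k)}$ for a finite random $\Xi$ that does not depend on $d$. This bound is concave in $k$, so

$$\sum_{i\le k}m_i^t\le\Xi\sqrt{k\log(1+k)},\qquad0<m_k^t\le\Xi\sqrt{\log(1+k)/k}.\tag{5.3}$$

Choose $\ell>0$ so that the numbers $w_i:=(m_i^t-\ell)_+$ sum to $d$. Only finitely many of them are nonzero. Put $\pi_k:=w_k-w_{k+1}\ge0$, so that $\sum_kk\pi_k=d$. We have

$$\sum_{i\le k}w_i\ge C_k-t_k-k\ell,\quad\text{with equality if }\pi_k>0,\tag{5.4}$$

because the majorant touches the sequence wherever its slope changes. Multiplying by $\pi_k$ and summing gives

$$\sum_k\pi_kC_k=\|w\|^2+d\ell+sw_K .\tag{5.5}$$

The sequence $\tilde X_i:=X_i+w_i$ is nondecreasing. This is clear at indices with $\pi_k=0$. If $\pi_k>0$, then (5.4) at $k-1$, $k$ and $k+1$ gives

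$$\tilde X_k\le X_k''-\ell\le X_{k+1}''-\ell\le\tilde X_{k+1}.$$

Finally, almost surely,

$$d\ell+\|w\|^2+\sum_iw_i/\sqrt i=O(\log^2d).\tag{5.6}$$

For the last two terms, split the sums at $i=d^2$ and use (5.3) and $\sum_iw_i=d$. For the first, take $k=\lfloor d^2/\log^2d\rfloor$. For large $d$, (5.3) gives $\sum_{i\le k}m_i^t<d$, which forces $\ell<m_k^t$.

Set $H:=-d\ell-\|w\|^2/2$.

Step 2: we show that $dV(t)\ge H-o_P(1)$. Add a small margin to the weights and define

$$\tilde w_i:=w_i+d^{-1/5}i^{-1/2}1_{\{i\le d^3\}},\qquad v:=\frac1d\sum_i\tilde w_iZ_i .$$

Given $\Gamma$ and $\Gamma'$, the vector $Z^*:=dv/\|\tilde w\|$ is standard normal. By (5.6), $d\|v\|^2=\|w\|^2+o_P(1)$, and $\|v\|\le r$ with high probability.

Gaussian regression on $Z^*$ gives

$$v^TZ_i=\frac{\|Z^*\|^2}d\,\tilde w_i+\|v\|\zeta_i ,$$

where, conditionally, $(\zeta_i)$ is centered Gaussian with covariance at most the identity. With high probability, $|\zeta_k|\le\log(dk)$ and $|\sum_{i\le k}\zeta_i|\le\sqrt k\log(dk)$ for all $k$. The errors $\eta_i:=v^TZ_i-\tilde w_i$ thus satisfy

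$$\eta_k=\tilde O(d^{-1/2}),\qquad\sum_{i\le k}\eta_i=\tilde O(\sqrt{k/d}).\tag{5.7}$$

We claim that, with high probability,

$$S_k(v)\ge\sum_{i\le k}\tilde X_i-k\|v\|^2/2-kd^{-3/2}\qquad\text{for all }k.\tag{5.8}$$

To prove this we use the inequality $S_k(v)\ge k\tau-\sum_i(\tau-X_i(v))_+$, which holds for every $\tau$.

Case 1: $k\ge d^{3/2}$. Take $\tau=\log k$. Lemma 5.1 and (5.7) give

$$S_k(v)\ge\sum_{i\le k}\tilde X_i+d^{-1/5}\sqrt{\min(k,d^3)}-k\|v\|^2/2-\tilde O(\mathcal E_k).$$

Now (5.8) follows from (5.1).

Case 2: $k<d^{3/2}$. Take $\tau=\tilde X_k+\sigma$, where $\sigma:=d^{-1/5}(k\log d)^{-1/2}$.

For $i>k\log d$ we have $X_i(v)\ge X_i-r\log(di)>\tau$ when $d$ is large, because $X_i-\log i$ and $\tilde X_k-\log k$ are bounded uniformly in $d$. For $i\le k\log d$ we have $X_i(v)\ge\tilde X_i+\sigma+\eta_i$. Since $\tilde X$ is nondecreasing, it follows that

$$S_k(v)\ge k\sigma+\sum_{i\le k}(\tilde X_i+\eta_i)-\sum_{i\le k\log d}|\eta_i|\,1_{\{|\tilde X_i-\tilde X_k|\le|\eta_i|\}} .$$

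By (5.3) and the law of the iterated logarithm, $e^{\tilde X_i}=i+\tilde O(\sqrt k)$ for $i\le k\log d$. The last sum therefore has $\tilde O(\sqrt k+kd^{-1/2})$ nonzero terms. By (5.7), all the terms involving $\eta_i$ add up to

$$\tilde O(\sqrt{k/d}+k/d)=\tilde O(d^{-1/4}\sqrt k).$$

This is smaller than $k\sigma$, so (5.8) holds in this case too.

By (5.4) and (5.8), $V(t)\ge-\ell-\|v\|^2/2-d^{-3/2}$. This completes Step 2.

Step 3: we show that $dV(0)\le H-sw_K+o_P(1)$. Let $y=V(0)$, and let $v$ now denote a maximizer in (4.1) for $t=0$. By Lemma 4.1(i), Step 2 with $s=0$, and (5.6), with high probability

$$\|v\|^2/2\le-y\le r^2/2 .$$

We have $S_l(v)\ge S_l'+ly$ for all $l$. Maximizing $l\log k-S_l(v)$ over $l\ge0$ gives

$$\sum_i(\log k-X_i(v))_+\le\sum_i(\log k-y-X_i')_+ .$$

Let $k\ge d^{3/2}$. The right side differs from $\sum_{i\le k}(\log k-y-X_i')$ by $\tilde O(\sqrt k+k/d)$ terms, each of size $\tilde O(k^{-1/2}+1/d)$. The total difference is $\tilde O(\mathcal E_k)$. Applying Lemma 5.1 to the left side, we obtain

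$$ky\le-C_k+v^T\sum_{i\le k}Z_i-k\|v\|^2/2+\tilde O(\mathcal E_k).\tag{5.9}$$

This also holds for $k<d^{3/2}$. Indeed $S_k(v)\le\sum_{i\le k}X_i(v)$, and in that range $k\|v\|^2=\tilde O(\mathcal E_k)$.

Multiply (5.9) by $\pi_k$ and sum. The errors contribute $o_P(1)$, by (5.1), (5.6) and the inequality $\sum_k\pi_k\sqrt k\le\sum_iw_i/\sqrt i$. Maximizing the resulting quadratic in $v$ and using (5.5), we get

$$dy\le-\|w\|^2-d\ell-sw_K+\frac1{2d}\Big\|\sum_iw_iZ_i\Big\|^2+o_P(1)=H-sw_K+o_P(1).$$

Step 4: conclusion. By (4.2) and Steps 2 and 3,

$$s\,d\sum_{k\ge K}\lambda_k\ge d\,(V(t)-V(0))\ge sw_K-o_P(1).$$

By (5.6), $w_K\to m_K^t$. Use both signs of $s$ and let $s\to0$. This proves the first assertion.

Since $m_K\to0$, the sequence $d\lambda$ converges in probability to $(m_k-m_{k+1})_{k\ge1}$ for the norm $\|\cdot\|_1$. Applying $\|\cdot\|_1$ and $\Lambda$ gives the remaining assertions. □

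## 6. Comparison with the known estimate and examples.

**COROLLARY 6.1.** *Let Assumption 3.1 hold, and let $\bar\rho_N=\kappa D/\delta$ be the estimate (1.2). As $N\to\infty$,*

*(i) for $x_0=(x^*+z)/2$ and $\kappa=\frac1N\sum_i\|\mu+\xi^i\|$, we have $\bar\rho_N/\rho_{p,N}=O_P(1)$ for $p=1,\infty$;*

*(ii) for every choice of Slater point and Lipschitz modulus,*
$$\bar\rho_N\ge\big(1-z^Tx^*-o_P(1)\big)\,\alpha N/b_N .$$

*Proof.* Part (i). By (3.5), $\delta\ge cb_N/N$ with high probability. Also $\kappa D=O_P(1)$. Now apply Theorem 4.1.

Part (ii). Since $T_1(x_0)\le\bar G(x_0)=O_P(1)$ uniformly on $\mathcal X$, we have

$$N\delta\le T_1(x_0)-T_1(z)\le(1+o_P(1))b_N .$$

The point $z$ is feasible, so $\kappa D\ge\vartheta_N-\bar G(z)$. By Lemma 4.2, the right side tends to $\Delta$ in probability. By (3.1), $\Delta=\alpha(1-z^Tx^*)$. □

The number $z^Tx^*$ is the correlation between the benchmark and the true optimal portfolio. As $N\to\infty$, the ratio $\bar\rho_N/\rho_{\infty,N}$ is bounded below by a sequence that converges in distribution to $(1-z^Tx^*)/\Theta_{\infty,n}$. For fixed correlation, this has order $n$ by Theorem 5.1.

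**EXAMPLE 6.1.** By (3.2), $h(b_N)\sim\log N$. For normal returns this gives

$$\frac{\sqrt{2\log N}}{\alpha N}\,\rho_{\infty,N}\Rightarrow\Theta_{\infty,n}.$$

For the symmetric hyperbolic law $h(s)=\sqrt{1+s^2}+\text{const}$, the factor $\sqrt{2\log N}$ is replaced by $\log N$. The limit is the same.

**EXAMPLE 6.2.** With two assets and a budget equation we have $n=1$, and $V(t)=\inf_k(t_k-C_k)/k$. Let $K$ be the almost surely unique maximizer of $C_k/k$. Then

$$(\Theta_{\infty,1},\Theta_{1,1})=\Big(\frac1K,\frac1{2K}\Big).$$

The limit law is discrete, and $\rho_{1,N}/\rho_{\infty,N}\to1/2$ in probability.

**REMARK 6.1.** The growth can be avoided by rescaling the residuals. Consider the penalty $\max_{k\ge1}(g_k)_+/k$, which uses the tail averages of Fábián, Mitra, Roman and Zverovich [10]. For $\nu\in\mathcal M_N$, the supergradient inequality at $g(x_0)/N$ and (3.5) give

$$\frac cN\sum_kk\nu_k\le\vartheta_N-\bar G(x_0).$$

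By (2.3), a sufficiently large fixed parameter makes this penalty exact with high probability.

**REMARK 6.2.** The results do not cover power-law tails such as Student's law, or a true solution on the relative boundary of $\mathcal X$. The limits in $N$ and $n$ are taken in that order. We make no claim when the number of assets is comparable to the sample size.
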